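# The Computational Cost of Transductive Confidence Machines for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive Confidence Machine (ICM, or split conformal prediction) was introduced because Transductive Confidence Machine (TCM, or full conformal prediction) appeared to be too slow. We show that in the worst case this cannot be cured by a better implementation. We consider linear regression with the absolute residual as strangeness measure. For convex piecewise quadratic losses, with a ridge penalty and an optional $\ell_1$ penalty, we obtain a complete classification. The region output by TCM can be found in polynomial time for Ridge Regression and for quantile regression; in every other case it is coNP-complete to decide whether it lies in a given interval. For the Lasso, Support Vector Regression and Huber regression, its width is NP-hard to approximate even within a factor exponential in the numbers of examples and attributes. For these three algorithms, hard instances arise as i.i.d. samples from specially constructed distributions, with probability close to the confidence level. All these instances use numbers with polynomially many digits.

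## 1 Introduction

TCM turns an algorithm that outputs bare predictions into one that outputs predictive regions, valid under the i.i.d. assumption alone (Vovk, Gammerman, & Shafer, 2005). To decide whether a label belongs to the region, it retrains the underlying algorithm as if that label were true. In regression there is a continuum of labels to try, so this definition does not by itself give a way of finding the region.

Papadopoulos, Proedrou, Vovk, and Gammerman (2002) removed the difficulty by setting aside a calibration set. Their ICM trains once, at some cost in the quality of the regions, and they suggested that for large data sets there might be no alternative. The intractability of TCM has been the usual reason for preferring ICM ever since. As far as we know, it has not been proved for any standard underlying algorithm. It is not obvious, since for Ridge Regression the whole continuum of labels can be handled at once (Nouretdinov, Melluish, & Vovk, 2001).

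In this paper we find out when such a shortcut exists, for penalized linear regression with the absolute residual as strangeness measure. Suppose the loss is convex and piecewise quadratic, and the penalty is a ridge penalty with an optional $\ell_1$ term. Then, unless P = NP, only Ridge Regression and quantile regression have a polynomial-time TCM (Theorem 1). ICM takes polynomial time throughout this class. For the Lasso, Support Vector Regression and smooth robust regression, neither approximation nor the i.i.d. assumption removes the worst-case difficulty (Theorem 2 and Corollary 1).

Section 2 gives the definitions. Section 3 shows how a training set can make the underlying algorithm evaluate a Boolean formula. The two theorems are proved in Sections 4 and 5. Section 6 shows that, under a standard conjecture, precise computation of TCM is polynomially slower than ICM even for Ridge Regression.

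We close this section with a short account of related work.

Lei (2019) computes TCM exactly for the Lasso and the elastic net by following the solution as the postulated label varies; the cost depends on the number of linear pieces visited. Gibbs, Cherian, and Candès (2025) exploit the special structure of quantile regression in a closely related problem. Other methods use a grid of labels (Chen, Chun, & Barber, 2018), approximate solution paths or root finding (Ndiaye & Takeuchi, 2019, 2023), or approximations to the retrained model (Razafindrakoto, Celisse, & Lacaille, 2026; Bhattacharyya, Zhang, & Barber, 2026). Our results do not conflict with their guarantees. They show that, for the algorithms of Theorem 2, no polynomial-time method can always enclose the region of TCM in one of comparable width, unless P = NP.

The closest negative results concern regularization paths, which can have exponentially many pieces for the Lasso (Mairal & Yu, 2012) and for Support Vector Machines (Gärtner, Jaggi, & Maria, 2012). These bounds restrict only methods that follow the path exactly. Hardness results for linear programs depending on one parameter were obtained by Disser and Skutella (2019) and by Sugishita and Carvalho (2025).

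Our proofs use two known ideas: an optimization problem can evaluate a circuit (Dobkin, Lipton, & Reiss, 1979), and a piecewise linear network can extract the digits of a real number (e.g., Bartlett, Maiorov, & Meir, 1998). What has to be added is a way of doing this with a prescribed loss and penalty, under the control of a single label, and with the result visible in the rank of a residual.

## 2 Transductive Confidence Machine

The input consists of training examples $(x_1,y_1),\dots,(x_l,y_l)\in\mathbb R^n\times\mathbb R$ and a new object $x_{l+1}$. All input numbers are rational and written in binary. For a postulated label $y_{l+1}:=y$, the underlying algorithm finds weights $w$ minimizing

$$\sum_{i=1}^{l+1}\rho(y_i-w\cdot x_i)+\pi(w),\qquad \pi(w):=a\|w\|_2^2+b\|w\|_1. \tag{1}$$

There is no separate intercept. The rational constants $a,b\ge0$ are not both zero. The *loss* $\rho$ is convex and nonnegative, $\rho(0)=0$, and $\rho(r)\to\infty$ as $|r|\to\infty$. We always have either $a>0$ or $\rho(r)=r^2$, so the residuals $r_i:=y_i-w\cdot x_i$ are unique and continuous in $y$.

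The p-value of $y$ and the predictive region are

$$p(y):=\frac{\#\{i=1,\dots,l+1:|r_i|\ge|r_{l+1}|\}}{l+1},\qquad \Gamma:=\{y:p(y)>\delta\}.$$

The rational significance level $\delta\in(0,1)$ is fixed, as are $\rho$, $a$ and $b$. We write $r:=r_{l+1}$ and $d:=\lfloor\delta(l+1)\rfloor$. Then

$$y\in\Gamma\iff\text{at least $d$ training examples have } |r_i|\ge|r|. \tag{2}$$

The Lebesgue measure of $\Gamma$ is denoted by $|\Gamma|$.

We call $\rho$ *piecewise quadratic* if it consists of finitely many polynomial pieces of degree at most 2, with rational coefficients and breakpoints. Examples are:

- the quadratic loss $cr^2$;
- the quantile loss $\max(c_+r,-c_-r)$ with $c_\pm>0$, which includes $|r|$;
- the Huber, expectile and insensitive losses.

For such a loss, (1) is a convex quadratic program and can be solved exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980). Hence ICM, which needs one fit, takes polynomial time. So does the computation of any single p-value of TCM.

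We use $\partial$ for the subdifferential. All convex functions below are finite everywhere, so the usual sum and chain rules apply.

## 3 Underlying Algorithms as Circuits

Parameters will be chosen one after another. When a parameter is said to be small or large enough, it has to satisfy a few explicit inequalities involving earlier ones. A power of 2 with a polynomially bounded exponent will always do, so all constructions take polynomial time.

Let $\varphi$ be a formula in conjunctive normal form with variables $X_1,\dots,X_k$, and let $\#\varphi$ be its number of satisfying assignments. We assume that $\varphi$ contains the unit clauses $\neg X_1$ and $X_2$. This can be arranged by adding two variables, without changing $\#\varphi$.

Put $Q:=2^{2k+5}$ and $\chi(t):=\min(1,\max(0,t))$. A *network* with input $s\in\mathbb R$ is a sequence of gates

$$z_i=\chi\bigl(A_i(s,z_1,\dots,z_{i-1})\bigr),\qquad i=1,\dots,M,$$

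where the $A_i$ are rational affine functions. Its output is $z_M$. We let $K\ge1$ be an integer bound on the absolute values of all coefficients.

**Lemma 1.** *From $\varphi$ one can construct in polynomial time a network whose output $f(s)$ has the following properties.*

1. *If $s\in[0,1]$ is at distance at least $1/Q$ from all multiples of $2^{-k}$, then $f(s)$ is the value of $\varphi$ on the first $k$ binary digits of $s$.*
2. *$f=0$ outside $(1/4,1/2)$.*
3. *If $\varphi$ is unsatisfiable, $f=0$ everywhere.*

*Proof.* Put $t_1:=s$ and, for $j=1,\dots,k$,

$$p_j:=\chi\bigl(Q(t_j-\tfrac12)\bigr),\qquad m_j:=\chi\bigl(Q(\tfrac12-t_j)\bigr),\qquad t_{j+1}:=2t_j-p_j.$$

Each $t_j$ is affine in $s$ and the earlier gates. Represent $X_j$ by $p_j$ and $\neg X_j$ by $m_j$. For each clause add the gate $\chi(1-\text{sum of its literals})$, and let the output be $\chi(1-\text{sum of the clause gates})$.

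Under the condition of item 1, induction shows that $p_j$ is the $j$th digit of $s$ and $m_j=1-p_j$. This proves item 1.

If $s\ge1/2$ then $m_1=0$, and if $s\le1/4$ then $p_2=0$. In both cases a unit clause has gate 1, which proves item 2.

For any $s$, at most one of $p_j,m_j$ is positive. Declare $X_j$ true when $p_j>0$. A clause violated by this assignment has gate 1, which proves item 3. □

### Gadgets

A *gadget* is a list of affine functions $\ell_1,\dots,\ell_q$ of $s$ and a vector of weights $v$, together with an affine function $\operatorname{out}(v)$. Later $s$ will itself be an affine function of further weights. Each $\ell_i$ will then be the residual of an example, whose label and attributes are read off its coefficients. If these examples occur with multiplicities $N_i$, they and $v$ contribute

$$H(s,v):=\sum_{i=1}^qN_i\,\rho(\ell_i(s,v))+\pi(v)$$

to (1). The gadget has *accuracy* $\tau\in(0,1/2]$ and *margin* $\theta>0$ at $s$ if

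$$H(s,v)\le\min H(s,\cdot)+\theta\quad\Longrightarrow\quad|\operatorname{out}(v)-f(s)|\le\tau.$$

The margin lets other examples read the output without spoiling it.

**Lemma 2.** *Suppose a gadget has accuracy $\tau$ and margin $\theta$ at $s$. Let $L$ be a convex function varying by at most $\theta$ on $[-1,2]$. Then every minimizer $v$ of $H(s,v)+L(\operatorname{out}(v))$ satisfies $|\operatorname{out}(v)-f(s)|\le2\tau$.*

*Proof.* Let $v^*$ minimize $H(s,\cdot)$. If the claim fails, the segment from $v^*$ to $v$ contains a point $v'$ with $|\operatorname{out}(v')-f(s)|=2\tau$. By convexity, $H+L$ is no larger at $v'$ than at $v^*$. Both outputs lie in $[-1,2]$, so $H(s,v')\le H(s,v^*)+\theta$. This contradicts the accuracy. □

Three of our four gadgets rest on the next lemma. In it $z\in\mathbb R^M$ is a free variable, $A_i$ stands for $A_i(s,z_1,\dots,z_{i-1})$, and $z^*$ is the vector of true gate values at $s$. Put $\omega_i:=(15K)^{-i}$.

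**Lemma 3.** *Let the functions $h_i(z,t)$ be 3-Lipschitz in $t$ and satisfy*

$$h_i(z,t)-h_i(\chi(t),t)\ge\tfrac12|z-\chi(t)|. \tag{3}$$

*Put $I(s,z):=\sum_i\omega_ih_i(z_i,A_i)$. Then, for all $s$ and $z$,*

$$I(s,z)-I(s,z^*)\ge\tfrac14\omega_M|z_M-f(s)|.$$

*Proof.* Let $\Delta_i:=|z_i-z_i^*|$, and let $A_i^*$ be the value of $A_i$ at $z^*$. The function $h_i(\chi(t),t)=\min_zh_i(z,t)$ is 3-Lipschitz, and $|z_i-\chi(A_i)|\ge\Delta_i-|A_i-A_i^*|$. Therefore

$$h_i(z_i,A_i)-h_i(z_i^*,A_i^*)\ge\tfrac12\Delta_i-\tfrac72|A_i-A_i^*|\ge\tfrac12\Delta_i-\tfrac72K\sum_{j<i}\Delta_j.$$

Multiply by $\omega_i$ and sum. Since $\sum_{i>j}\omega_i\le\omega_j/(14K)$, the result is at least $\frac14\sum_j\omega_j\Delta_j$. □

The hypotheses of Lemma 3 hold for

$$h(z,t)=n_1|z|+n_2|z-t|+n_3|z-1|,\qquad n_1,n_2,n_3\in[1,3/2]. \tag{4}$$

Indeed, $\chi(t)$ is the median of $0,t,1$. As $z$ moves away from it, at least two of the three distances grow at unit rate.

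Given $l$, we call the multiplicities *balanced* if their sum is at most $l$ and they all lie in $[N,3N/2]$ for some $N\ge1$.

We call a loss *smooth robust* if it is even and, for some integer $C\ge1$, has a $C$-Lipschitz derivative and satisfies $|r|-C\le\rho(r)\le|r|$. Examples are $\ln\cosh r$, $\sqrt{1+r^2}-1$, and the Huber loss up to a factor that can be absorbed in $a$.

**Lemma 4.** *Given $\varphi$, $\tau$ and, in cases 2 and 3, $l$, one can construct in polynomial time a gadget of accuracy $\tau$, together with a margin, in each of the following cases. The number $q\le4M$ and the dimension of $v$ depend only on $M$ and the case.*

1. *$b>0$. The gadget works for $s\in[0,1]$ and all multiplicities $N_i\ge1$. If $a=0$, it works for all $s$, and the margin can be prescribed.*
2. *$a>0$, $b=0$ and $\rho(r)=\max(|r|-e,0)$ with rational $e>0$. The gadget works for all $s$ and all balanced multiplicities, and $H$ is $(e/2)$-Lipschitz in $s$.*
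3. *$a>0$, $b=0$ and $\rho$ is smooth robust. The gadget works for all $s$ and all balanced multiplicities, and the margin can be prescribed.*
4. *$a>0$, $b=0$ and $\rho$ is piecewise quadratic but not quadratic. The gadget works for $s\in[0,1]$ and multiplicities 1.*

*Proof.* In the first three cases $\operatorname{out}(v):=z_M$.

*Case 1.* Gate $i$ has three weights, written as $\kappa\omega_iz_i$, $\kappa\omega_iz_i'$ and $\kappa\omega_iz_i''$, and two residuals,

$$R(z_i-A_i-z_i'),\qquad R(z_i-1-z_i'').$$

Let $I$ be defined by (4) with $n_1=n_2=n_3=1$, and put $\theta:=b\kappa\tau\omega_M/12$.

At the point $v^*$ where $z=z^*$ and all residuals vanish,
$$H=b\kappa I(s,z^*)+a\|v^*\|_2^2.$$
The last term is proportional to $\kappa^2$. For small enough $\kappa$ it is therefore at most $\theta$ for all $s\in[0,1]$. If $a=0$ it is absent, and we may choose $\kappa$, and hence $\theta$, freely.

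There are constants $c,c'>0$ with $\rho(r)\ge c|r|-c'$. As $\rho\ge0$, the right-hand side may be multiplied by any number in $[0,1]$. So for $R\ge b\kappa/c$,
$$\rho(Rx)\ge b\kappa|x|-\frac{b\kappa c'}{cR}.$$
For large enough $R$, the triangle inequality now gives $H\ge b\kappa I(s,z)-\theta$ everywhere.

Thus $H\le\min H+\theta$ implies $I(s,z)-I(s,z^*)\le3\theta/(b\kappa)=\tau\omega_M/4$, and Lemma 3 applies.

*Case 2.* Put $\kappa:=e/(2l)$ and $z:=Dv$. Gate $i$ has four residuals,

$$e\pm\kappa\omega_i(z_i-A_i),\qquad e-4\kappa\omega_iz_i,\qquad e+4\kappa\omega_i(z_i-1).$$

They contribute $N\kappa\omega_ih_i(z_i,A_i)$, where $h_i(z,t)=V_i(z-t)+U_i(z)$. The function $V_i$ comes from the first two residuals. It has its minimum at 0, and its slopes have absolute values in $[1,3]$. The function $U_i$ comes from the last two. It vanishes on $[0,1]$ and is at least four times the distance to $[0,1]$.

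These properties give (3). For $t\in[0,1]$ this is immediate. For $t>1$, the left-hand side of (3) is at least $1-z$ when $z\le1$, and at least $(4-3)(z-1)$ when $z>1$. The case $t<0$ is symmetric.

So $H=N\kappa I+a\|z\|_2^2/D^2$. Put $\theta:=\kappa\tau\omega_M/8$ and take $D$ with $aM/D^2\le\theta$. Comparison with $z^*$ shows that $H\le\min H+\theta$ implies $I(s,z)-I(s,z^*)\le2\theta/\kappa$, and Lemma 3 applies. The Lipschitz constant of $H$ in $s$ is at most $3N\kappa K\sum_i\omega_i\le l\kappa=e/2$.

*Case 3.* Put $v:=z$, and give gate $i$ the residuals
$$R\omega_iz_i,\qquad R\omega_i(z_i-A_i),\qquad R\omega_i(z_i-1).$$
Then $H$ differs from $NRI+a\|z\|_2^2$ by at most $Cl$, where $I$ is built from functions of the form (4). Hence $H\le\min H+\theta$ implies
$$I(s,z)-I(s,z^*)\le(\theta+2Cl+aM)/R.$$
Take $R$ large enough and apply Lemma 3.

*Case 4.* Let $r_0$ be a point where two different pieces of $\rho$ meet, and let $u_0$ be the left derivative there. Put
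$$\rho_0(t):=\rho(r_0+t)-\rho(r_0)-u_0t.$$
Near 0, this function equals $\beta_-t^2$ on the left and $\mu t+\beta_+t^2$ on the right, where $\mu>0$ or $\beta_+\ne\beta_-$.

Let $\sigma(x)$ be the unique solution $v$ of $2av\in\partial\rho_0(x-v)$. By monotonicity of $\partial\rho_0$, the function $\sigma$ is nondecreasing and 1-Lipschitz. In a fixed neighbourhood of 0 it coincides with the function $\bar\sigma$ given by $\gamma_-x$ for $x\le0$ and $\gamma_+x$ for $x\ge0$, where

$$\gamma_-=\frac{\beta_-}{a+\beta_-},\qquad \gamma_+=\begin{cases}1&\text{if }\mu>0,\\ \beta_+/(a+\beta_+)&\text{if }\mu=0.\end{cases}$$

In both cases $\gamma_+\ne\gamma_-$. We have

$$|t|=\frac{\bar\sigma(t)+\bar\sigma(-t)}{\gamma_+-\gamma_-},\qquad \chi(t)=\frac{1+|t|-|t-1|}2.$$

So $f$ is an affine function, which we take as $\operatorname{out}$, of the gates of a network with $4M$ gates of the form $z_i=\bar\sigma(A_i)$. For the rest of this proof, $M$, $K$, $A_i$ and $z^*$ refer to the new network, and $A_{ij}$ is the coefficient of $z_j$ in $A_i$.

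Write the weights as $v_i=v_i^\circ+\lambda^iz_i$ with $0<\lambda<1$, and give gate $i$ the residual $r_0+\lambda^i(A_i-z_i)$. The linear terms $u_0\lambda^i(A_i-z_i)$ of the losses add up to $m\cdot v$ plus terms free of $v$, for a vector $m$ that does not depend on $v^\circ$. Choose $v^\circ:=-m/(2a)$. Completing the square shows that, up to a function of $s$,

$$H=\sum_i\rho_0\bigl(\lambda^i(A_i-z_i)\bigr)+a\sum_i\lambda^{2i}z_i^2.$$

At the minimizer there are subgradients $2a\lambda^ig_i\in\partial\rho_0(\lambda^i(A_i-z_i))$ such that

$$z_j=g_j-\xi_j,\qquad \xi_j:=\sum_{i>j}\lambda^{2(i-j)}A_{ij}g_i.$$

Put $\sigma_j(x):=\lambda^{-j}\sigma(\lambda^jx)$. The definition of $\sigma$ gives $g_j=\sigma_j(A_j+\xi_j)$, and hence $|z_j-\sigma_j(A_j)|\le|\xi_j|$.

For $s\in[0,1]$, all true gate values and their arguments are bounded by $T:=2(1+K)^M$. So for small enough $\lambda$ we have $z_j^*=\sigma_j(A_j^*)$. Let $E:=\max_j|\xi_j|$. Then
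$$|z_j-z_j^*|\le E+K\sum_{i<j}|z_i-z_i^*|,$$
whence $|z_j-z_j^*|\le(1+K)^{M-1}E$.

It follows that $|g_j|\le T(1+E)$ and $E\le KMT\lambda^2(1+E)$. For small enough $\lambda$, therefore, $E\le2KMT\lambda^2$, and the output at the minimizer is within $\tau/2$ of $f(s)$.

Finally, $H\le\min H+\theta$ places $v$ within $\sqrt{\theta/a}$ of the minimizer, by strong convexity. For small enough $\theta$ this changes the output by at most $\tau/2$. □

## 4 Complexity of the Predictive Regions

Consider the *containment problem*: given the training set, the new object and rational numbers $y_-,y_+$, decide whether $\Gamma\subseteq[y_-,y_+]$.

Papadopoulos et al. (2002) describe two ways of using a confidence machine. One is to fix the significance level and ask for the region. The other is to fix an interval and ask for the confidence that can be attached to it. An answer to either question solves the containment problem, and so does the convex hull of $\Gamma$.

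**Theorem 1.** *Let $\rho$ be piecewise quadratic, $a>0$, $b\ge0$ and $\delta\in(0,1)$.*

1. *If $\rho$ is a quantile loss, or if $\rho$ is quadratic and $b=0$, then $\Gamma$ can be computed exactly, as a list of intervals, in polynomial time.*
2. *In every other case the containment problem is coNP-complete.*

*Proof.* *The tractable cases.* For Ridge Regression all residuals are affine in $y$. It suffices to sort the points at which one of the inequalities in (2) changes (Nouretdinov et al., 2001).

For the quantile loss, let $w^\pm$ minimize

$$\sum_{i=1}^l\rho(y_i-w\cdot x_i)+\pi(w)\mp c_\pm\,w\cdot x_{l+1}.$$

The optimality conditions for (1) show that $r>0$ exactly when $y>w^+\cdot x_{l+1}$, and then $w=w^+$. Likewise $r<0$ exactly when $y<w^-\cdot x_{l+1}$, and then $w=w^-$. For the remaining labels $r=0$, so they belong to $\Gamma$. Thus

$$\Gamma=[\,w^-\cdot x_{l+1}-\alpha^-,\ w^+\cdot x_{l+1}+\alpha^+\,],$$

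where $\alpha^\pm$ is the $d$th largest absolute training residual of $w^\pm$. If $d=0$, then $\Gamma=\mathbb R$.

*Membership in coNP.* The graphs of $\partial\rho$ and $\partial|\cdot|$ are finite unions of rational segments and rays. To certify non-containment, specify:

- one such piece for each example and each weight;
- the signs of all residuals;
- $d$ training examples as in (2);
- the side of $[y_-,y_+]$ on which $y$ lies.

The optimality conditions and (2) then form a linear system in $y$, $w$ and the subgradients, with one strict inequality. Its feasibility can be checked in polynomial time.

*Hardness: the training set.* Since $\rho$ is not a quantile loss, it is nonlinear on one of the two half-lines. Negating all labels reflects both the loss and the region, so we may assume that this half-line is $(0,\infty)$.

Choose a rational $r^*>0$ at a kink of $\rho$ or inside a strictly convex piece. Let $\rho'_+$ be the right derivative and $u^*:=\rho'_+(r^*)$. Then $\rho'_+(t)<u^*$ for all $t<r^*$. In particular $u^*>0$.

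Given $\varphi$, take a gadget of accuracy $1/8$ and margin $\theta$ from Lemma 4, using case 1 if $b>0$ and case 4 otherwise. Choose $l=O(q)$ with $d\ge2q+2$ and $l\ge d+q$. Besides $v$ there is one more weight, $w_0$, and the input of the gadget is

$$s:=\tfrac34+\varepsilon(w_0-w^\circ).$$

The training set consists of:

- the $q$ examples of the gadget, once each;
- $q+1$ *probes*, each with residual $r^*+G(\operatorname{out}(v)-\frac12)$;
- $d-q-1$ examples with zero attributes and label $r^*$;
- $l-d-q$ examples with zero attributes and label 0.

The new object has a single nonzero attribute $B$, corresponding to $w_0$, so $r=y-Bw_0$.

The second and third groups have $d$ members in total, and each has more than $q$. Hence (2) becomes

$$y\in\Gamma\iff |r|\le r^*\ \text{ and }\ |r|\le|\text{probe residual}|. \tag{5}$$

*Hardness: the parameters.* Take $G\in(0,r^*]$ so small that
$$L(t):=(q+1)\,\rho\bigl(r^*+G(t-\tfrac12)\bigr)$$
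varies by at most $\theta$ on $[-1,2]$. By Lemma 2, whenever the solution of (1) has $s\in[0,1]$,

$$|\operatorname{out}(v)-f(s)|\le\tfrac14. \tag{6}$$

Put $\xi:=u^*-\rho'_+(r^*-G/4)>0$.

The function $\Phi(s):=\min_v\{H(s,v)+L(\operatorname{out}(v))\}$ is convex and nonnegative. Evaluating at $v=0$ gives an upper bound $\Lambda$ for it on $[-1,2]$. Its subgradients on $[0,1]$ are then at most $\Lambda$ in absolute value.

Choose $\varepsilon>0$ with $\varepsilon^2\Lambda<a/2$. Put $w^\circ:=(Bu^*-b)/(2a)$, and choose $B$ so large that

$$w^\circ>1/\varepsilon,\qquad B>2a/(\varepsilon\xi),\qquad B>\varepsilon r^*.$$

Let $\Psi(w_0):=aw_0^2+b|w_0|+\Phi(s)$. A weight $w_0$ is optimal for the label $y$ exactly when there is $u$ with

$$u\in\partial\rho(r),\qquad Bu\in\partial\Psi(w_0). \tag{7}$$

For $s\in[0,1]$ we have $w_0>0$, and the second condition reads

$$u=u^*+\frac1B\Bigl(\frac{2a}{\varepsilon}\bigl(s-\tfrac34\bigr)+\varepsilon g\Bigr),\qquad g\in\partial\Phi(s).$$

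Here $|\varepsilon g|<a/(2\varepsilon)$. Using also the monotonicity of $\partial\Psi$, we obtain

$$u>u^*\ \text{ if } s\ge1,\qquad u>u^*-\xi\ \text{ if } 0\le s\le1,\qquad u<u^*\ \text{ if } 0\le s\le\tfrac12. \tag{8}$$

Put $y_+:=B\bigl(w^\circ-\frac3{4\varepsilon}\bigr)+r^*$, so that

$$y-y_+=Bs/\varepsilon+r-r^*. \tag{9}$$

To define $y_-$, note that $y\in\Gamma$ implies $|r|\le r^*$, and so $|u|\le U$ for a constant $U$. Then (7) gives $\Psi(0)\ge aw_0^2-BU|w_0|$. Bounding $\Psi(0)$ by taking $v=0$, we get an explicit bound on $|w_0|$, and hence on $|y|$. We use it to choose $y_-\le y_+$ lying below all of $\Gamma$.

*Hardness: correctness.* Suppose $\varphi$ is unsatisfiable and some $y>y_+$ lies in $\Gamma$. By (5), $r\le r^*$, and so $u\le u^*$. Then (9) gives $s>0$, and (8) gives $s<1$. Hence $u>u^*-\xi$, which forces $r>r^*-G/4$. But $f(s)=0$, so by (6) the probe residual lies in $[r^*-3G/4,\ r^*-G/4]$. This contradicts (5).

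Suppose $\varphi$ is satisfiable. Take $s\in(1/4,1/2)$ with $f(s)=1$, the corresponding $w_0$, and any $u$ with $Bu\in\partial\Psi(w_0)$. By (8), $u^*-\xi<u<u^*$. So $u\in\partial\rho(r)$ for some $r\in(r^*-G/4,\ r^*]$. Then (7) holds for the label $y:=Bw_0+r$. By (6), the probe residual is at least $r^*+G/4$. Thus $y\in\Gamma$ by (5), and $y>y_+$ by (9).

We have shown that $\Gamma\subseteq[y_-,y_+]$ if and only if $\varphi$ is unsatisfiable. □

The proof explains the two exceptions. Ridge Regression has no nonlinearity from which to build a gate. Quantile regression has one, but the fitted weights move only while the residual of the new example is zero, and such labels are always accepted.

## 5 Approximate TCM under the i.i.d. Assumption

Theorem 1 concerns exact computation on arbitrary data. One might hope that a rough approximation is easier, or that hard training sets are rare under every i.i.d. distribution. We now rule out both hopes for three underlying algorithms:

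- **(a)** the Lasso: $\rho(r)=r^2$, $a=0$, $b>0$;
- **(b)** Support Vector Regression: $\rho(r)=\max(|r|-e,0)$ with rational $e>0$, $a>0$, $b=0$;
- **(c)** any smooth robust loss, with $a>0$, $b=0$.

**Theorem 2.** *Fix one of the algorithms (a)–(c), $\delta\in(0,1)$, and a rational $\eta$ with $0<\eta\le\min(\delta,1-\delta)$. From a formula $\varphi$ and an integer $F\ge1$ written in binary, one can compute in polynomial time a sample size $l$, a finitely supported distribution $P$ on $\mathbb R^n\times\mathbb R$, and a number $W>0$. The numbers $l$ and $n$ are polynomial in the size of $\varphi$ and do not depend on $F$. If the training examples and the new example are drawn independently from $P$, then with probability at least $1-\delta-\eta$:*

1. *if $\varphi$ is unsatisfiable, $\Gamma\subseteq[-W/F,\ W/F]$;*
2. *if $\varphi$ is satisfiable, $\Gamma$ contains an interval of length $W/2$;*
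3. *$|\Gamma|/W$ differs from $\#\varphi$ by at most $1/4$.*

*Proof.* *The distribution.* For (a), (b) and (c) we use cases 1, 2 and 3 of Lemma 4, respectively. This determines $q$. Put

$$l:=\lceil500q^2/\eta^3\rceil,\qquad J:=\lceil4l/\eta\rceil,\qquad \tau:=1/(QF).$$

Besides $v$ there are weights $w_1,\dots,w_J$, and the input of the gadget is $s:=\varepsilon\sum_jw_j$. The distribution $P$ assigns:

- probability $\eta/(4q)$ to each example of the gadget;
- probability $\delta+\eta/4$ to a probe;
- the remaining probability, in equal parts, to $J$ *rare* examples.

The $j$th rare example has label 0 and a single nonzero attribute $B$, corresponding to $w_j$. The constants $B$ and $\varepsilon$ are chosen below. The gadgets and probes are as follows.

| Algorithm | Accuracy | Margin | Probe residual |
|---|---|---|---|
| (a) | $\tau$ | $4b^2l$ | $b\operatorname{out}(v)$ |
| (b) | $\tau$ | $\theta$ from Lemma 4 | $e+G(\operatorname{out}(v)-\frac12)$, where $G:=\min(e,\theta/(3l))$ |
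| (c) | $\tau/(16C^2)$ | $16Cl$ | $8C\operatorname{out}(v)$ |

In each case the total loss $L$ of at most $l$ probes satisfies the hypothesis of Lemma 2.

Call a sample *good* if:

- the count of each gadget example is within 20% of its expectation;
- there are at least $\delta l$ probes;
- the new object is rare and does not occur in the training set.

By Chebyshev's inequality, the first two conditions fail with probabilities at most $100q^2/(l\eta)$ and $4/(l\eta^2)$. The third fails with probability at most $\delta+\eta/2+l/J$. The sum is at most $\delta+\eta$.

Fix a good sample. Its multiplicities are balanced. It has at most $0.3\,\delta l$ gadget examples, and $1+0.3\,\delta l\le\delta(l+1)$. Consequently:

- $y\in\Gamma$ if the probe residual is at least $|r|$ in absolute value;
- $y\notin\Gamma$ if the probe and all rare training examples have absolute residuals less than $|r|$.

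As before, let $\Phi(s):=\min_v(H+L)$. This function is $\Lambda$-Lipschitz on $\mathbb R$, with $\Lambda$ independent of the sample, of $B$ and of $\varepsilon$:

- In case (a), a change in $s$ can be offset by changing the variables $z_i'$, which leaves all residuals and the output unchanged. So $\Lambda=b\kappa$ will do.
- In case (b), $\Lambda=e/2$ by Lemma 4.
- In case (c), $\rho$ is 1-Lipschitz, so $\Lambda=lR$ will do.

*The main claim.* Put $Y:=B/\varepsilon$. We will choose $B$ and $\varepsilon$ so that the following holds whenever $|y|\ge4\tau Y$:

$$\begin{aligned}f=0\text{ on }[y/Y-\tau,\ y/Y+\tau]&\ \Longrightarrow\ y\notin\Gamma,\\ f=1\text{ on }[y/Y-\tau,\ y/Y+\tau]&\ \Longrightarrow\ y\in\Gamma.\end{aligned} \tag{10}$$

Renumber so that the new object corresponds to $w_1$; then $r=y-Bw_1$. Let $\nu_j$ be the number of training copies of the $j$th rare example. The optimality conditions for the weights $w_j$ involve a common subgradient $g\in\partial\Phi(s)$, with $|g|\le\Lambda$.

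*Proof of (10) in case (a).* Take $B:=1$, and $\varepsilon$ so small that $\varepsilon\Lambda\le b/2$ and $\varepsilon b\le\tau$. For $j>1$, the condition
$$0\in2\nu_jw_j+b\,\partial|w_j|+\varepsilon g$$
forces $w_j=0$. So the rare training examples have residual 0.

For $j=1$ we have $2r\in b\,\partial|w_1|+\varepsilon g$, which gives $|r|\le3b/4$. Since $|y|\ge4\tau Y\ge4b$, it follows that $w_1\ne0$, and hence $|r|\ge b/4$. Moreover, $|s-y/Y|=\varepsilon|r|\le\tau$.

By Lemma 2, the absolute probe residual is at most $2\tau b<b/4$ if $f(s)=0$, and at least $(1-2\tau)b>3b/4$ if $f(s)=1$. This proves (10).

*Proof of (10) in cases (b) and (c).* In case (b), write $C:=e$. Take $B:=2a/\varepsilon$, so that $Y=2a/\varepsilon^2$. Choose $\varepsilon$ so small that
$$(J+1)\Lambda+4C\le\tau Y.$$

For $j>1$ there is $u_j\in\partial\rho(Bw_j)$ with $\nu_jBu_j+2aw_j=-\varepsilon g$. The two terms on the left cannot have opposite signs. Therefore

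$$|\varepsilon w_j|\le\Lambda/Y,\qquad |Bw_j|\le\Lambda,\qquad |u_j|\le\Lambda/Y\ \text{ if }\nu_j\ge1. \tag{11}$$

For $j=1$ there is $u\in\partial\rho(r)$ with $u=\varepsilon w_1+g/Y$. We also have $y/Y=\varepsilon w_1+r/Y$. By convexity, $|r|-C\le\rho(r)\le|u||r|$.

There are two possibilities.

- If $|u|\le3/4$, then $|r|\le4C$. By (11) and the choice of $\varepsilon$, the numbers $s$, $u$ and $y/Y$ are within $\tau$ of one another.
- If $|u|>3/4$, then $r$ has the sign of $u$. Both $|s|$ and $|y/Y|$ exceed $3/4-\tau$, so $f(s)=f(y/Y)=0$.

In either event $|u|\ge3\tau$. The first hypothesis in (10) thus implies $f(s)=0$. The second implies $f(s)=1$ and $|u|\le3/4$.

In case (b), $u\ne0$ gives $|r|\ge e$, with equality if $|u|\le3/4$. By (11), the rare training examples have absolute residuals at most $e/2$. By Lemma 2, the probe residual lies in $(0,e)$ if $f(s)=0$, and exceeds $e$ if $f(s)=1$. This proves (10).

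In case (c), $|r|\ge|u|/C\ge3\tau/C$. The rare training examples have $|u_j|\le\tau<|u|$. As $\rho'$ is odd and nondecreasing, their absolute residuals are less than $|r|$. By Lemma 2, the absolute probe residual is at most $\tau/C<|r|$ if $f(s)=0$, and at least $4C\ge|r|$ if $f(s)=1$. This proves (10).

*Conclusion.* Put $W:=2^{-k}Y$. If $\varphi$ is unsatisfiable, (10) and Lemma 1 give
$$\Gamma\subseteq[-4\tau Y,\ 4\tau Y]\subseteq[-W/F,\ W/F].$$

In general, divide $[0,Y]$ into $2^k$ cells of length $W$, one for each assignment. Discard from each cell the points within $2Y/Q$ of its ends. Discard also the interval $(-4\tau Y,4\tau Y)$. The discarded set has measure at most $(2^{k+2}+8)Y/Q\le W/4$.

By (10) and Lemma 1, a remaining real number lies in $\Gamma$ exactly when it lies in the cell of a satisfying assignment. Each such cell retains an interval of length $W-4Y/Q\ge W/2$. This proves items 2 and 3. □

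Fix any polynomial $S$ with nonnegative integer coefficients, and put $F_0:=2^{S(l+n)}$. Call a number $\widehat W$ a *rough estimate* of the width if

$$|\Gamma|/F_0\le\widehat W\le F_0\operatorname{diam}\Gamma.$$

This is a very weak demand. It is met by the length of any interval that contains $\Gamma$ and is at most $F_0$ times longer than necessary.

**Corollary 1.** *For each of the algorithms (a)–(c) and each $\delta\in(0,1)$:*

1. *Finding a rough estimate is NP-hard, and finding $|\Gamma|$ to a prescribed accuracy is #P-hard.*
2. *Suppose $\delta<1/6$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a rough estimate with probability at least $2/3$ on i.i.d. data, for every sample size and every finitely supported distribution.*

*Proof.* Apply Theorem 2 with $F:=8F_0^2$. This is legitimate because $l$ and $n$ do not depend on $F$. On a good sample, a rough estimate is at most $W/(4F_0)$ if $\varphi$ is unsatisfiable, and at least $W/(2F_0)$ otherwise. Knowing $|\Gamma|$ to within $W/8$ determines $\#\varphi$, whose computation is #P-hard (Valiant, 1979).

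For item 1, write down a good sample directly. Take $\lceil l\eta/(4q)\rceil$ copies of each gadget example and $\lceil\delta l\rceil$ probes. Fill the training set with copies of one rare example, and use another as the new example.

For item 2, draw the sample from $P$, with $\eta<1/6-\delta$. The resulting test for satisfiability errs with probability at most $1/3+\delta+\eta<1/2$, and repetition reduces the error. □

The proof of Theorem 2 also has an unconditional consequence. Let $\varphi$ consist of the clauses $\neg X_1$, $X_2$ and $X_k$. Then $l$ and $n$ are $O(k^2)$, while on every good sample $\Gamma$ has at least $2^{k-3}$ connected components. So no polynomial in $l$ and $n$ bounds even the number of intervals in the region.

## 6 Ridge Regression

For Ridge Regression with $l=O(n)$, once training is over, TCM can process a new object in $O(n^2)$ arithmetic operations. ICM needs $O(n)$. A short argument shows that this gap, too, is unlikely to close.

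We use the following consequence of the Online Matrix–Vector (OMv) conjecture (Henzinger, Krinninger, Nanongkai, & Saranurak, 2015). An algorithm is given an $m\times m$ zero-one matrix $D$ and polynomial time to preprocess it. It then receives $m$ pairs of zero-one vectors $(u,v)$, and must decide whether $u^\top Dv>0$ before seeing the next pair. For no $\gamma>0$ can this be done in total time $O(m^{3-\gamma})$.

**Proposition 1.** *Let $\rho(r)=r^2$, $a>0$, $b=0$ and $\gamma>0$. Under the OMv conjecture, no algorithm with polynomial-time preprocessing of the training set finds the end-points of $\Gamma$ to within $n^{-7}$ in time $O(n^{2-\gamma})$ for every new object. This holds even when $l=O(n)$ and all numbers have $O(\log n)$ digits.*

*Proof.* Let $n:=2m$, and let $X:=m^{-3}[\,I_m\ \ D\,]$, where $I_m$ is the identity matrix. Choose $l=O(m)$ with $d>m$ and $l\ge d+m$. The training set consists of the $m$ rows of $X$ with labels 0, of $d$ zero objects with label 1, and of $l-d-m$ zero objects with label 0.

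By (2), $y\in\Gamma$ exactly when $|r|\le1$. For a new object $x$, the Sherman–Morrison formula gives

$$r=\frac y{1+h(x)},\qquad h(x):=x^\top(X^\top X+aI_n)^{-1}x.$$

So the end-points of $\Gamma$ are $\pm(1+h(x))$.

The squared operator norm of $X$ is at most $2m^{-4}$. For $\|x\|_2^2\le2m$ we therefore have

$$h(x)=\|x\|_2^2/a-\|Xx\|_2^2/a^2+O(m^{-7}).$$

Hence
$$h(-u,v)-h(u,v)=4m^{-6}a^{-2}\,u^\top Dv+O(m^{-7}).$$
For large $m$, two new objects thus determine the integer $u^\top Dv$. □

## 7 Conclusions

We have classified the cost of TCM for convex piecewise quadratic losses with a ridge or elastic-net penalty. Unless P = NP, Ridge Regression and quantile regression are the only members of this class whose regions can always be found in polynomial time. For the Lasso, Support Vector Regression and smooth robust regression, even an exponentially crude estimate of the width is hard to obtain. At the usual significance levels this remains true for i.i.d. data. ICM avoids all of this with a single fit.

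These are worst-case results. Both theorems use numbers of exponentially different sizes, and the distributions of Theorem 2 are artificial and have more attributes than training examples. The results do not say that TCM is slow on typical data, or that its regions are narrower than those of ICM on the hard instances. The classification for other strangeness measures, such as deleted residuals, remains open.
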